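# Minimal De-initialising Chains for Gibbs Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small a de-initialising process can be for the deterministic-scan Gibbs sampler on a graph. An assignment problem gives a number $c$ such that $c$ of the sampled values always form a de-initialising Markov chain. We prove that, for almost every target with $q\ge4$ states per site, no fewer sampled values will do, and every de-initialising process takes at least $(q-2)^c$ values. Gaussian targets obey a different formula. We also determine which pairs of scans converge at the same rate for every target.

## 1. Introduction.

The convergence of a Markov chain can often be read off from a process on a much smaller state space. Roberts and Rosenthal (2001) call $\{Y_n\}$ *de-initialising* for a Markov chain $\{X_n\}$ if

$$\mathcal L(X_n\mid X_0,Y_n)=\mathcal L(X_n\mid Y_n),\tag{1}$$

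and show that total variation distances for $\{X_n\}$ are then bounded by those for $\{Y_n\}$. Their Example 6 observes that a Gibbs sampler with $k$ coordinates is de-initialised by $k-1$ of them. When the target has a graphical structure, one expects to do much better. This paper asks how much better. We allow a delay, requiring (1) only for all large $n$.

Let $G$ be a connected graph on the *sites* $1,\dots,k$, where $k\ge2$. Write $u\sim v$ for adjacency, $N[v]$ for $v$ together with its neighbours, and $[A]$ for the indicator of a statement $A$. Each site has a standard Borel state space with a $\sigma$-finite reference measure. The target $\pi$ has full conditional densities $\kappa_v(\cdot\mid x)$ which depend only on $(x^u:u\sim v)$.

The Gibbs sampler $\{X_n\}$ updates the sites in the order $1,\dots,k$. We refer to $X_m^u$ as the *sample* $(u,m)$. The *update* $(v,n)$, which draws $X_n^v$, then involves exactly the samples

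$$(u,\;n-[u>v]),\qquad u\in N[v].\tag{2}$$

Our answer is in terms of two integers. For sites $u,w$ with $N[u]\cap N[w]\ne\emptyset$, let

$$g(u,w)=\max_{v\in N[u]\cap N[w]}\big([u>v]-[w>v]\big).\tag{3}$$

If $w\in N[u]$, then $g(u,w)=[u>w]$. Call a permutation $\rho$ of the sites a *routing* if $N[u]\cap N[\rho u]\neq\emptyset$ for all $u$, and a *direct routing* if $\rho u\in N[u]$ for all $u$. Its *gain* is $\sum_u g(u,\rho u)$. We set

$$c=\text{the largest gain of a routing},\qquad d=\text{the largest gain of a direct routing}.$$

Thus $1\le d\le c$. Both numbers solve assignment problems, so they can be computed in polynomial time.

We shall see that $c$ samples, possibly including several from the same site, always form a de-initialising Markov chain. Our main result is the converse. For almost every target with $q\geq4$ states per site, $c-1$ samples are never enough, whatever the delay. Furthermore, the transition matrix has between $(q-2)^c$ and $q^c$ non-zero eigenvalues, so a de-initialising process of any kind needs at least $(q-2)^c$ values. For Gaussian targets the corresponding dimension is $d$, which can be far smaller than $c$.

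The construction is an instance of a known idea. The $c$ samples form an *interface*, separating past from future in a dynamic graphical model. Bilmes and Bartels (2003) studied interfaces spanning several time slices, and Chopin and Wuillemin (2010) found the smallest by a minimum cut; see also Orlin (1983) on periodic flows and cuts. These results concern separation in a graph, and give no lower bound for (1). The usual faithfulness theorems (Meek, 1995) do not apply either, since a Gibbs sampler repeats its conditional distributions in every sweep and derives them all from one target. Such constraints matter: Cui et al. (2016), who bound ranks of tensor networks by routing along disjoint paths, show that the minimum cut can give the wrong rank when a tensor is repeated. We borrow the routing idea, which also appears in Gadouleau (2018) for deterministic networks. The work lies in making a Gibbs sampler carry the routing.

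For two components, the reduction to a marginal chain is classical (Liu, Wong and Kong, 1994). Mak and Hobert (2026) relate the spectra of blocked and collapsed samplers, and Hasenpflug (2026) extends de-initialising to Wasserstein distances. We know of no earlier determination of how far such reductions can go on a general graph.

Section 2 constructs the chain, and Section 3 proves the lower bounds. Section 4 treats Gaussian targets, and Section 5 gives examples. Section 6 considers the choice of scan order. A lemma on transfer matrices is proved in the Appendix.

## 2. A small de-initialising chain.

We use Egerváry's duality theorem (see Schrijver, 2003, Chapter 17) in the following form. Suppose integer weights $g(u,w)$ are given on a set of allowed pairs which includes the diagonal. Then the maximum of $\sum_u g(u,\rho u)$, over permutations using only allowed pairs, equals the minimum of $\sum_u(b_u-a_u)$ over integers satisfying $b_w-a_u\ge g(u,w)$ for all allowed pairs.

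For an integer-valued function $h$ on the sites, let

$$a_u(h)=\min_{v\in N[u]}\big(h(v)-[u>v]\big),\qquad b_u(h)=\max_{v\in N[u]}\big(h(v)-[u>v]\big).$$

Call $\sum_u\big(b_u(h)-a_u(h)\big)$ the *cost* of $h$.

**Lemma 1.** *The smallest cost of any $h$ is $c$.*

**Proof.** If $v\in N[u]\cap N[w]$, then $b_w(h)-a_u(h)\ge[u>v]-[w>v]$. Hence every cost is at least $c$.

Conversely, take optimal integers $a_u,b_u$ in Egerváry's theorem, and let $h(v)=\max_{u\in N[v]}(a_u+[u>v])$. For $w\in N[v]$ we have

$$a_w\;\le\; h(v)-[w>v]\;\le\;\max_{u\in N[v]}\big(a_u+g(u,w)\big)\;\le\; b_w ,$$

so this $h$ has cost at most $c$. ∎

**Theorem 2.** *There is a set $S$ of $c$ pairs $(u,m)$ with $-c\le m\le-1$, not depending on the target, such that*

$$Y_n=\big(X^u_{n+m}:(u,m)\in S\big),\qquad n>c,$$

*is a time-homogeneous Markov chain satisfying (1). Furthermore, given initial distributions $\mu$ and $\mu'$, let $D_n^X=\|\mathcal L(X_n\mid X_0\sim\mu)-\mathcal L(X_n\mid X_0\sim\mu')\|$ in total variation, and define $D_n^Y$ similarly. Then*

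$$D_n^X\;\le\; D_n^Y\;\le\; D_{n-c}^X,\qquad n>c.$$

**Proof.** Take $h$ of cost $c$, and write $a_u=a_u(h)$ and $b_u=b_u(h)$. If $u\sim v$ and $u<v$, then $h(v)$ lies in both $[a_u,b_u]$ and $[a_v,b_v]$. Since $G$ is connected, the union of these intervals is an interval, of length at most $c$. Adding a constant to $h$, we may assume that $-c-1\le a_u\le b_u\le-1$ for all $u$. Let $S=\{(u,m):a_u<m\le b_u\}$.

Fix $n>c$, and divide the samples up to time $n$ into

$$U_n=(X_t^u:0\le t\le n+b_u),\qquad W_n=(X^u_{n+m}:b_u<m\le0).$$

Given $X_0$, the joint density of $X_1,\dots,X_n$ has one factor for each update $(v,t)$. By (2), the factors with $t\le n+h(v)$ depend only on $U_n$. Those with $t>n+h(v)$ involve site $u$ only at times greater than $n+a_u$. Their product is therefore a function $R(Y_n,W_n)$, and $R$ is the same for all $n>c$. Hence the conditional density of $W_n$ given $U_n$ is almost surely

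$$R(Y_n,\cdot)\Big/\int R(Y_n,w)\,dw,$$

whatever the initial distribution.

Now, $U_n$ determines $X_0$ and $Y_{c+1},\dots,Y_n$, while $(Y_n,W_n)$ determines $X_n$ and $Y_{n+1}$. This gives both (1) and the Markov property. The first inequality follows as in Theorem 1 of Roberts and Rosenthal (2001), since $X_n$ is obtained from $Y_n$ through a fixed kernel. The second holds because $Y_n$ is a function of $X_{n-c},\dots,X_{n-1}$. ∎

## 3. Minimality.

Suppose now that each site has $q$ states. Let $\Psi_q$ be the set of all families $\psi=(\psi_{uv})_{u\sim v}$ of $q\times q$ matrices with positive entries, where $\psi_{vu}$ is the transpose of $\psi_{uv}$. The corresponding target is proportional to the product of $\psi_{uv}(x^u,x^v)$ over the edges, so that

$$\kappa_v(y\mid x)=\frac1{Z_v(x)}\prod_{u\sim v}\psi_{uv}(x^u,y),\qquad Z_v(x)=\sum_y\prod_{u\sim v}\psi_{uv}(x^u,y).\tag{4}$$

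Let $P=P_\psi$ be the transition matrix of one sweep. For a square matrix $A$, let $\nu(A)$ be its number of non-zero eigenvalues, counted with algebraic multiplicity. Then $\operatorname{rank}A^n\ge\nu(A)$ for all $n$, with equality for large $n$.

**Theorem 3.** *Let $q\ge2$, and let $X_0$ have full support. For Lebesgue-almost every $\psi\in\Psi_q$, the following hold.*

*(a) We have $\max\{q^d,(q-2)^c\}\le\nu(P)\le q^c$.*

*(b) Any random variable $Y_n$ which satisfies (1), even for a single $n\ge1$, takes at least $\max\{q^d,(q-2)^c\}$ values.*

*(c) If $q\ge4$, and such a $Y_n$ is a fixed collection of samples from times $0,\dots,n$, then it contains at least $c$ samples.*

In words, for $q\ge4$ the chain of Theorem 2 uses the fewest samples possible. Among all de-initialising processes, Markovian or not, its number of states is optimal up to a factor which tends to 1 as $q\to\infty$. If $c=d$, it is exactly optimal for every $q$.

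To prove Theorem 3, we require three propositions and some notation. Given a routing $\rho$, call $u\to\rho u$ a *link* if $\rho u\ne u$. The link is *direct* if $u\sim\rho u$. For every other link, fix a site $v$ attaining the maximum in (3), and call it the *host* of the link. It is adjacent to both ends.

For $x,y\in\{1,\dots,r\}$, let $\varphi_{uv}(x,y)=1+[x=y]$ if the edge $uv$ carries a direct link in either direction, and let $\varphi_{uv}\equiv1$ otherwise. Define the weights

$$\kappa_v^*(y\mid x)=\prod_{u\sim v}\varphi_{uv}(x^u,y)\prod_{u\to w\text{ hosted by }v}[x^u=x^w].\tag{5}$$

Let $Q$ be the matrix on $\{1,\dots,r\}^k$ formed from the $\kappa_v^*$ just as $P$ is formed from the $\kappa_v$.

The matrix $Q$ is not stochastic, and its updates test whether pairs of neighbours agree. Nevertheless, it can be obtained from (4) at the price of two states. Note that (4) defines $P_\psi$ for entries $\psi$ of either sign, provided no $Z_v(x)$ vanishes.

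**Proposition 4.** *Let $r=q-2\ge1$, and let $\rho$ be any routing. There are real families $\psi(t,M)$ such that, for every trajectory $x_0,\dots,x_n$ with $x_0,x_n\in\{1,\dots,r\}^k$, the limit*

$$\lim_{t\to\infty}\;\lim_{M\to\infty}\;t^{kn}\prod_{j=1}^nP_{\psi(t,M)}(x_{j-1},x_j)$$

*equals $\prod_jQ(x_{j-1},x_j)$ if every $x_j$ lies in $\{1,\dots,r\}^k$, and equals $0$ otherwise.*

**Proof.** Call the states $1,\dots,r$ *ordinary*, and call the other two states, $\alpha$ and $\beta$, *traps*. Choose distinct primes $p_1,\dots,p_k$, and for ordinary values set

$$s_v(x)=\prod_{u\to w\text{ hosted by }v}p_u^{\,x^u-x^w}.$$

Then $s_v(x)=1$ if and only if the second product in (5) equals 1. Also $s_v(x)=\prod_{u\sim v}s_{uv}(x^u)$ for some positive functions $s_{uv}$.

Let $\Delta_v$ be the degree of $v$, and choose signs $\epsilon_{uv}$ with $\prod_{u\sim v}\epsilon_{uv}=-1$. (Neither $s_{uv}$ nor $\epsilon_{uv}$ need be symmetric in $u,v$.) For each ordered pair $u\sim v$ and ordinary $x,y$, let

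$$\psi_{uv}(x,y)=\varphi_{uv}(x,y),\quad \psi_{uv}(x,\alpha)=(t^2+t)^{1/\Delta_v},\quad\psi_{uv}(x,\beta)=\epsilon_{uv}\,t^{2/\Delta_v}s_{uv}(x),$$

$$\psi_{uv}(\alpha,\alpha)=M^2,\qquad\psi_{uv}(\alpha,\beta)=\psi_{uv}(\beta,\alpha)=M,\qquad\psi_{uv}(\beta,\beta)=1.$$

The remaining entries are determined by transposition.

If all neighbours of $v$ are ordinary, then

$$Z_v(x)=\sum_{y=1}^r\prod_{u\sim v}\varphi_{uv}(x^u,y)+t+t^2\big(1-s_v(x)\big).$$

This does not depend on $M$, and is non-zero for large $t$. As $t\to\infty$ we have $t/Z_v(x)\to[s_v(x)=1]$, so that

$$t\,\kappa_v(y\mid x)\to\kappa_v^*(y\mid x)\qquad\text{for ordinary }y.\tag{6}$$

Suppose instead that $j\ge1$ neighbours of $v$ are trapped, and that $i$ of them are at $\alpha$. The numerators in (4) for $\alpha$, for $\beta$, and for an ordinary state are then non-zero multiples of $M^{i+j}$, $M^i$, and $1$ respectively. Hence $Z_v(x)\ne0$ for large $M$, and $\kappa_v(\cdot\mid x)$ tends to the point mass at $\alpha$.

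Thus, for large fixed $t$, every update weight has a finite limit as $M\to\infty$. Consider a trajectory whose limiting weight is non-zero, and suppose $x_m^v$ is a trap for some $0<m<n$. Each neighbour of $v$ is updated between the updates $(v,m)$ and $(v,m+1)$, and must move to $\alpha$. This in turn forces $x^v_{m+1}=\alpha$. By induction $x_n^v=\alpha$, a contradiction. So only wholly ordinary trajectories survive, and for these the result follows from (6). ∎

We next count the non-zero eigenvalues of $Q$. For a site $u$ moved by $\rho$, and $m\in\mathbf Z$, define the *successor* of the sample $(u,m)$ to be $(\rho u,\,m+g(u,\rho u))$. Suppose we are given lengths $\ell(u)>0$ such that, on each non-trivial cycle $C$ of $\rho$,

$$\sum_{u\in C}\ell(u)=g_C,\qquad\text{where } g_C=\sum_{u\in C}g(u,\rho u).\tag{7}$$

We can then solve $e_{\rho u}=e_u-g(u,\rho u)+\ell(\rho u)$ around each cycle, and give the sample $(u,m)$ the real interval

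$$I(u,m)=\big(m+e_u-\ell(u),\;m+e_u\big].\tag{8}$$

Each interval ends where that of the successor begins. Say that two samples *overlap* if their intervals have a common interior point.

Lemma A1 of the Appendix shows that a sweep has exactly $r^{\text{gain}(\rho)}$ non-zero eigenvalues, provided its weights split into non-zero constants and factors of two kinds:

(I) for each sample at a moved site, one invertible $r\times r$ matrix, evaluated at that sample and its successor;

(II) nowhere-vanishing functions of two overlapping samples.

The difficulty is that every edge acts twice per sweep, once at each end. We must choose the lengths so that the unwanted second action is of kind (II).

**Proposition 5.** *Among the routings of gain $c$, let $\rho$ have the most cycles, counting fixed points. Then $\nu(Q)=r^c$.*

**Proof.** By (2) and (3), the factor $[x^u=x^w]$ of a hosted link joins a sample to its successor through the identity matrix. It is thus of kind (I).

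For a direct link $u\to w$, the updates of $w$ join each $(u,m)$ to its successor $(w,m+[u>w])$ through the invertible matrix $1+[x=y]$. This is again of kind (I).

The only remaining factors come from direct links $u\to w$ for which $w\to u$ is not a link. For these, the update $(u,m+1)$ joins the sample $(u,m+1)$ to $(w,m+1-[w>u])$, which is the successor of $(u,m)$. If $I(u,m)$ ends at $z$, the two intervals concerned are $(z+1-\ell(u),\,z+1]$ and $(z,\,z+\ell(w)]$. The factor is therefore of kind (II) provided that

$$\ell(u)+\ell(w)>1.\tag{9}$$

It remains to satisfy (7) and (9) on each non-trivial cycle $C$. If $C$ transposes two adjacent sites, then $g_C=1$ and (9) is not required, so we take $\ell=\frac12$.

Otherwise, let $H$ be the graph on $C$ formed by its direct links. It is either a disjoint union of paths (possibly single vertices) or a cycle. Let $j$ be the size of a largest matching in $H$. We could replace $C$ by the $j$ transpositions of this matching, each of gain 1, and fix its other sites. The result would be a routing with more cycles. By the choice of $\rho$ it must have smaller gain, so

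$$g_C\ge j+1.\tag{10}$$

Now put weight 1 on the second, fourth, … vertices of each path of $H$, or weight $\frac12$ on every vertex if $H$ is a cycle. The weights at the ends of each edge of $H$ sum to 1, and the total weight is at most $j+\frac12<g_C$. Spreading the surplus equally over $C$ gives positive lengths satisfying (7) and (9). The result follows from Lemma A1. ∎

**Proposition 6.** *For every $q\ge2$, there is $\psi\in\Psi_q$ with $\nu(P_\psi)=q^d$.*

**Proof.** Among the direct routings of gain $d$, let $\rho$ have the most cycles. Take $r=q$ and $\psi=\varphi$. The replacement used for (10) produces a direct routing, so each cycle of length at least 3 has $g_C>|C|/2$. Also $g_C<|C|$, since not every step of a cycle can descend. On such a cycle take $\ell=g_C/|C|\in(\frac12,1)$, and on transpositions take $\ell=\frac12$. As above, the numerators in (4) split into factors of kinds (I) and (II).

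The denominator $Z_v$ is constant unless $u\to v\to w$ lies in a cycle of length at least 3, in which case $Z_v(x)=q+2+[x^u=x^w]$. In the update $(v,m)$, this joins the predecessor of $(v,m)$ to the successor of $(v,m-1)$. If $I(v,m)=(z,z+\ell]$, their intervals are $(z-\ell,z]$ and $(z+\ell-1,\,z+2\ell-1]$. These overlap, because $\ell<1<2\ell$. Hence $1/Z_v$ is of kind (II), and Lemma A1 applies. ∎

**Proof of Theorem 3.** The weight of a trajectory is a rational function of $\psi$. We shall use the fact that a rational function which vanishes on a set of positive measure vanishes wherever it is defined.

Suppose $q\ge3$, let $r=q-2$, and take $Q$ from Proposition 5. For each $n$, some minor of $Q^n$ of order $r^c$ is non-zero. By Proposition 4, the same minor of $P^n$ is non-zero at some $\psi(t,M)$, and hence at almost every $\psi\in\Psi_q$. Proposition 6 similarly gives a minor of order $q^d$, for any $q\ge2$. So for almost every $\psi$,

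$$\operatorname{rank}P^n\ge\max\{q^d,(q-2)^c\}\qquad\text{for all }n.\tag{11}$$

On the other hand, if $Y_n$ takes finitely many values and satisfies (1), then

$$P^n(x,x')=\sum_y\mathbf P(Y_n=y\mid X_0=x)\,\mathbf P(X_n=x'\mid Y_n=y),$$

so $Y_n$ takes at least $\operatorname{rank}P^n$ values. This proves (b). Applied to the chain of Theorem 2, it gives $\nu(P)\le q^c$, and (a) follows by taking $n$ large in (11).

For (c), fix $n$ and a collection $Y_n$ of $j<c$ samples. Whenever (1) holds, each of the matrices

$$P^n_y(x,x')=\mathbf P(Y_n=y,\;X_n=x'\mid X_0=x)$$

has rank at most 1. If this happened on a set of positive measure, their $2\times2$ minors would vanish identically, and in particular at $\psi(t,M)$. Restrict to ordinary $x,x'$, and take the limit in Proposition 4. Only the $r^j$ ordinary values of $y$ contribute, so $Q^n$ is a sum of $r^j$ matrices of rank at most 1. Since $r\ge2$, this contradicts $\operatorname{rank}Q^n\ge r^c$. There are only countably many choices of $n$ and $Y_n$, so (c) follows. ∎

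**Remarks.**

1. The same proof applies if the target has an arbitrary positive factor on each clique of $G$, since pair interactions are then a special case.

2. The upper bound in (a) is not always attained; see Example 3 below. When $c>d$ we do not know the exact value of $\nu(P)$, nor whether (c) extends to $q=2,3$.

## 4. Gaussian targets.

Let $\pi=N(0,\Omega^{-1})$ on $\mathbf R^k$, where $\Omega_{uv}=0$ for distinct non-adjacent $u,v$. Write $\Omega=L+U$, with $L$ lower triangular and $U$ strictly upper triangular. It is well known (see e.g. Roberts and Sahu, 1997) that $X_n=BX_{n-1}+\xi_n$, where $B=-L^{-1}U$ is the Gauss–Seidel matrix and the $\xi_n$ are i.i.d. Gaussian vectors. The determinant expansion used below goes back to Young (1954).

**Theorem 7.** *The process $Y_n=B^kX_{n-k}$, $n\ge k$, is a Markov chain which satisfies (1) and lies in a subspace of dimension at most $d$. Conversely, for almost every such $\Omega$, the following holds. If $X_0\sim\pi$, and $Y_n$ is any vector which satisfies (1) and is jointly Gaussian with $(X_0,X_n)$, then $Y_n$ has dimension at least $d$.*

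**Proof.** Expanding the determinant over permutations gives

$$\det L\,\det(\lambda I-B)=\det(\lambda L+U)=\sum_{\rho\text{ direct}}\operatorname{sgn}(\rho)\,\lambda^{k-\operatorname{gain}(\rho)}\prod_u\Omega_{\rho u,u}.$$

Hence $\operatorname{rank}B^k=\nu(B)\le d$. Also $Y_{n+1}=BY_n+B^k\xi_{n+1-k}$, and $X_n-Y_n$ is independent of $(X_0,Y_n)$. This proves the first statement.

Two permutations give the same monomial in the entries of $\Omega$ only if they differ by reversing some cycles, and then they have the same sign. So the coefficient of $\lambda^{k-d}$ is a non-zero polynomial, and $\nu(B)=d$ for almost every $\Omega$. For a jointly Gaussian $Y_n$, (1) gives

$$B^n\Omega^{-1}=\operatorname{Cov}(X_n,X_0)=A\operatorname{Cov}(Y_n,X_0)$$

for some matrix $A$. Hence the dimension of $Y_n$ is at least $\operatorname{rank}B^n\ge d$. ∎

## 5. Examples.

By Lemma 1, to find $c$ it suffices to exhibit a routing and a function $h$ whose gain and cost agree.

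1. *Complete graphs.* The cycle $k\to k-1\to\dots\to1\to k$ has gain $k-1$, and $h\equiv0$ has cost $k-1$. Thus $c=d=k-1$. Without graphical structure, the reduction of Roberts and Rosenthal (2001) is therefore best possible for almost every finite target.

2. *Raster scans.* Let $G$ be a rectangular grid with a corner at $(0,0)$, scanned row by row. Only the first site precedes all its neighbours, so $h\equiv0$ again costs $k-1$. However, $h(i,j)=-\lfloor(i+j)/2\rfloor$ costs 1 at sites with $i+j$ odd, and nothing elsewhere. The grid has a matching of size $\lfloor k/2\rfloor$, so $c=d=\lfloor k/2\rfloor$. For almost every target, $P$ has exactly $q^{\lfloor k/2\rfloor}$ non-zero eigenvalues.

3. *Two hyperparameters.* Let sites $s$ and $s'$ each be adjacent to $2m$ other sites, with no further edges. If $s$ and $s'$ are updated last, then $c=d=2$.

   Suppose instead that the order is $s,A,s',A'$, where $|A|=|A'|=m$. A 4-cycle through $A',s',A,s$ has gain 3. Each of $m-1$ transpositions between the rest of $A$ and the rest of $A'$ has gain 1. The indicator function of $s$ has cost $m+2$, so $c=m+2$. On the other hand, a direct routing moves at most four sites, so $d=3$. A Gaussian target is thus de-initialised by three linear combinations, whereas a typical target with $q\ge4$ needs exponentially many states in $m$.

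   This example also shows that some loss is necessary in Theorem 3(a). As an operator, $P=E_sE_AE_{s'}E_{A'}$, where $E_A$ averages over the sites of $A$ given the rest. The range of $E_{A'}$ has dimension $q^{m+2}$. Within it, the functions of $(x^s,x^A)$ are fixed by $E_{s'}$, and are then sent by $E_A$ to functions of $(x^s,x^{s'})$. Hence $\nu(P)\le q^c-q^{c-1}+q^2$. For $m\ge2$, the generic deficit $q^c-\nu(P)$ is therefore of exact order $q^{c-1}$ as $q\to\infty$.

4. *Remembering old values.* Let $1\sim2$, and add $m\ge3$ paths $2\sim x_i\sim y_i\sim z_i\sim1$, with $x_i<y_i<z_i$. Setting $h(2)=1$, $h(z_i)=-1$, and $h=0$ elsewhere gives cost $m+4$. The cycle
$$z_1\to y_1\to x_1\to1\to z_2\to y_2\to x_2\to2\to z_1$$
has gain 6, and the transpositions $(x_i\,y_i)$ for $i\ge3$ add $m-2$. So $c=m+4$. The resulting chain holds one value of each $y_i$, and *two* successive values at each of the sites 1 and 2.

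   By comparison, suppose we stop the sampler at any moment, and discard those sites which will be updated before all their neighbours. Each of the $m$ five-cycles contains at most one such site, so at least $2m+2$ values remain.

## 6. Choice of scan order.

We now allow any ordering of the sites, reading $u>v$ as "$u$ is scanned after $v$". Let $\tau(G)$ be the smallest size of a vertex cover of $G$.

**Proposition 8.** *Every scan has $c\ge d\ge\tau(G)$. Equality holds throughout if a largest independent set is scanned first.*

**Proof.** Egerváry's theorem for direct routings gives integers with $\sum_u(b_u-a_u)=d$, and $b_w-a_u\ge[u>w]$ for $w\in N[u]$. The numbers $b_u-a_u$ are non-negative, and their sum over the two ends of any edge is at least 1. Their support is thus a vertex cover of size at most $d$. For the second statement, $h\equiv0$ costs nothing on the independent set, and at most 1 at each other site. ∎

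In particular, minimising $c$ over all scans is NP-hard, although computing it for a given scan is easy.

We next ask when the scan affects the convergence rate, that is, the largest modulus of an eigenvalue of $P$ other than 1. The *circulation* $\gamma$ of a scan assigns to each closed walk in $G$ its number of ascending steps minus its number of descending steps.

**Theorem 9.** *Let $q\ge16$, and consider two scans with circulations $\gamma$ and $\gamma'$. The following are equivalent.*

*(i) Either $\gamma'=\gamma$ or $\gamma'=-\gamma$.*

*(ii) The two samplers have the same eigenvalues for every $\psi\in\Psi_q$.*

*(iii) The two samplers have the same convergence rate for every $\psi\in\Psi_q$.*

*If (i) fails, then the two spectra differ for almost every $\psi\in\Psi_q$.*

The implication from (i) to (ii) is essentially known. Macauley and Mortveit (2009) prove its analogue for deterministic sequential systems, and ask whether the resulting classification is sharp in their setting. Our contribution is the converse for Gibbs samplers.

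**Proof.** Suppose $\gamma'=\gamma$, and write $>'$ for the second order. Then $[u>v]-[u>'v]$ sums to zero along every closed walk, so on edges it equals $h(v)-h(u)$ for some integer function $h$. Relabelling each sample $(u,m)$ as $(u,m-h(u))$ carries the sets (2) for one scan to those for the other. Now, $\operatorname{tr}P^n$ is the total weight of the trajectories of period $n$. The traces of all powers therefore agree, and so do the eigenvalues. Reversing a scan changes $\gamma$ to $-\gamma$, and changes $P$ to its adjoint in $L^2(\pi)$. Thus (i) implies (ii), which clearly implies (iii).

Suppose (i) fails, and fix a rooted spanning tree. For each edge $e$ outside it, let $W_e$ be the closed walk which follows the tree from the root, crosses $e$, and returns along the tree. A circulation is determined by its values on these walks. Hence there are $e,f$ with $\gamma'(W_e)\ne\gamma(W_e)$ and $\gamma'(W_f)\ne-\gamma(W_f)$. One of $W_e$, $W_f$ and their concatenation is then a closed walk $W=(w_i)_{i\in\mathbf Z/J\mathbf Z}$ with $|\gamma(W)|\ne|\gamma'(W)|$. It has length $J\ge3$, and visits each site at most four times.

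Take spins $z_i=\pm1$ on a ring of length $J$, with law proportional to $\exp(\sum_iz_iz_{i+1})$, and store $z_i$ at the site $w_i$. Since $q\ge16$, we may map the states of each site onto the patterns of its spins. Given the spins, let the states be independent and uniform on their fibres. This defines a target in $\Psi_q$.

Spins stored at one site are not neighbours on the ring, so the spins themselves perform a Gibbs sampler on the ring. They are a function of $X_n$, and are de-initialising for it. By Corollary 4 of Roberts and Rosenthal (2001), the two chains are at the same distance from stationarity for each $n\ge1$.

Let $\theta=\frac12\tanh2$. By the classical voter representation, a spin may be updated by copying each of its two neighbours with probability $\theta$, and tossing a fair coin otherwise. Let $K_{ij}$ be the probability that, after one sweep, spin $i$ is a copy of the initial spin $j$. By coupling, the worst-case distance to stationarity after $n$ sweeps is at most $\sum_{i,j}(K^n)_{ij}$. Starting from all spins $+1$ and comparing means, it is at least $\frac12\max_i\sum_j(K^n)_{ij}$. The convergence rate is thus the spectral radius of $K$.

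Let $p=\frac12+\gamma(W)/(2J)$ be the proportion of ascending steps in $W$. Let $\lambda\in(0,1)$ be the unique solution of

$$\theta\big(\lambda^{-p}+\lambda^{-(1-p)}\big)=1.\tag{12}$$

The recursion $f_{i+1}=\lambda^{[w_{i+1}>w_i]-p}f_i$ closes up around the ring, and so defines a positive vector $f$. By (12),

$$\lambda f_i=\theta\sum_{j=i\pm1}\lambda^{[w_j<w_i]}f_j .$$

Read in scan order, these equations say that $Kf=\lambda f$. Since $K$ is non-negative and $f$ is positive, $\lambda$ is the spectral radius.

The left side of (12) equals $2\theta\lambda^{-1/2}\cosh\big(\gamma(W)\log\lambda/(2J)\big)$. It is strictly decreasing in $\lambda$ and strictly increasing in $|\gamma(W)|$. So the two scans have different rates, and (iii) fails.

Finally, the two characteristic polynomials have coefficients which are rational in $\psi$. If they differ at one point, they differ almost everywhere. ∎

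Two acyclic orientations have the same circulation exactly when they are related by turning sources into sinks (Pretzel, 1986). The number of such classes is $T_G(1,0)$, where $T_G$ is the Tutte polynomial (see Macauley and Mortveit, 2009). Only the zero circulation equals its own negative, so we obtain

**Corollary 10.** *For $q\ge16$ and almost every $\psi\in\Psi_q$, the $k!$ scans give exactly $\lceil T_G(1,0)/2\rceil$ different spectra, counting multiplicities.*

For example, the number is 1 for a tree, $(k-1)!/2$ for the complete graph with $k\ge3$, and 67 for the three-dimensional cube.

## Appendix: A Transfer Matrix Lemma.

Propositions 5 and 6 used the following.

**Lemma A1.** *Let $\rho$ be a routing of gain $b$, with lengths satisfying (7) and intervals given by (8). Let $Q$ be the matrix on $\{1,\dots,r\}^k$ obtained by multiplying the weights of the $k$ updates in a sweep. Suppose that these weights split, in the same way in every sweep, into non-zero constants and factors of kinds (I) and (II). Then $\nu(Q)=r^b$.*

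**Proof.** Call an orbit of the successor map a *strand*. The intervals of each strand tile the real line, so at every real time exactly one of its samples is *alive*. The average number of samples alive is $\sum_u\ell(u)=b$, so there are $b$ strands.

Give each factor of kind (I) the time at which its two intervals meet. Give each factor of kind (II) a time interior to both of its intervals, choosing these times periodically. Fix a real $s$ which is none of these times. The samples alive at time $s+j$ are the translates by $j$ of those alive at time $s$, and we list them in the corresponding order.

For $y,y'\in\{1,\dots,r\}^b$, consider the product of the factors with times in $(s,s+1)$. Let $T(y,y')$ be its sum over all values of the samples alive during $[s,s+1]$ which agree with $y$ at time $s$, and with $y'$ at time $s+1$.

Taking the factors in time order expresses $T$ as a product of matrices. A factor of kind (I) acts invertibly on one strand, and as the identity on the others. A factor of kind (II) acts as an invertible diagonal matrix. A final permutation of coordinates restores the order of the list. Hence $T$ is an invertible matrix of order $r^b$.

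Now, $\operatorname{tr}Q^n$ is the sum, over all assignments of values to the samples with period $n$, of the product of the factors in one period. Cutting the real line at the times $s+j$ gives

$$\operatorname{tr}Q^n=\zeta^n\operatorname{tr}T^n,\qquad n\ge1,$$

where $\zeta\ne0$ collects the constants, together with a factor $r$ for each site fixed by $\rho$. So $Q$ and $\zeta T$ have the same non-zero eigenvalues, with the same multiplicities. ∎
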